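# A distribution-free risk-reward newsvendor with order revisions: How far the min-max formula can be improved

Claude

*Autonomous unpublished manuscript*

Du, Han and Zuluaga found the order that maximizes a newsvendor's worst-case expected profit minus $\lambda$ times its standard deviation, given the mean $\mu$ and standard deviation $\sigma$ of demand. We determine how much a risk-averse newsvendor ($\lambda>0$) can improve on their formula by revising the order during the season. The season has $T$ periods, stock is not carried over, and the demands of different periods may be arbitrarily dependent. Revisions are worthless in Scarf's risk-neutral model. Here, with unit price and cost $c$, they raise the guarantee toward $\big((1-c)\mu-\sigma\sqrt{(1-c)(c+\lambda^2)}\big)^+$, and no policy exceeds this limit. When the limit is positive, we prove sharp lower bounds on the remaining gap: it is asymptotic to $C\ln T/(4T)$ for equal periods and to $C/T$ for the best revision dates, with $C$ explicit. When $\sigma/\mu$ is below an explicit bound, which depends on the schedule, we solve the $T$-period problem exactly. The optimal order is a truncated affine function of the profit earned so far. We also find the limit under any nonnegative upper bound on the correlations between periods.

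*Key words*: Distribution-free, newsvendor, mean-standard deviation, adaptive ordering, lower bound, min-max rule

---

## 1. Introduction

A newsvendor buys $x\ge0$ units at cost $c\in(0,1)$, sells at price one, and earns $\min(x,S)-cx$ when demand is $S$. The model has a single ordering decision. A seller of perishable goods, however, usually orders many times before the accounts are closed, and the risk that matters is that of the season's profit. This distinction is immaterial for expected profit, which adds across periods. We show that it changes the answer under a risk-reward criterion, and we determine by how much.

Throughout, $\mu,\sigma,\lambda>0$, and
$$q=1-c,\qquad \gamma=1+\sigma^2/\mu^2,\qquad M=1+\lambda^2,\qquad R(X)=\mathbb E X-\lambda\,\mathrm{sd}(X).$$
We put $R(X)=-\infty$ if $X$ is not square integrable.

### 1.1. The risk-reward min-max order formula

Suppose that demand is nonnegative and only its mean $\mu$ and standard deviation $\sigma$ are known. Scarf (1958) showed that the best worst-case expected profit is $f^s=(q\mu-\sigma\sqrt{qc})^+$. The risk-averse counterpart is as follows.

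**THEOREM 1.** (Du, Han and Zuluaga (2012); see also Han et al. (2014)) *Let $v^*=\frac12\big(\lambda+\sqrt{\lambda^2+4qc}\big)$. The worst-case value of $R(\min(x,S)-cx)$ is maximized by*
$$x^*=\begin{cases}\mu+\dfrac{\sigma(1-2c)}{\sqrt{\lambda^2+4qc}},&\text{if }\gamma c\le1-\lambda\sqrt{\gamma-1},\\[2mm]0,&\text{otherwise,}\end{cases}$$
*and the maximum is $h^*=(q\mu-\sigma v^*)^+$.* $\square$

### 1.2. The risk-reward newsvendor with order revisions

Theorem 1 suggests a question that does not arise in Scarf's model.

*With the same information about demand, can a newsvendor who revises the order during the season guarantee more than $h^*$? If so, how much more, and how many revisions are needed?*

Divide the season at dates $0=s_0<s_1<\dots<s_T=1$, and let $w_t=s_t-s_{t-1}$. In period $t$ the order rate is $x_t\ge0$ and the demand rate is $S_t$. The season's profit is
$$\Pi=\sum_{t=1}^Tw_t\pi_t,\qquad \pi_t=\min(x_t,S_t)-cx_t.$$
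For $w_t=1/T$, this is the average profit over $T$ selling days.

A joint law $P$ of $(S_1,\dots,S_T)$ is *admissible* if each $S_t$ is nonnegative with mean $\mu$ and standard deviation $\sigma$. A *policy* chooses $x_t$ as a function of $S_1,\dots,S_{t-1}$ and possibly of an independent random seed. The newsvendor commits to a policy at the start of the season, and the best guarantee is
$$h(w)=\sup_{\text{policies}}\ \inf_{P\text{ admissible}}R(\Pi).\tag{1}$$
Define
$$\Lambda=\sqrt{q(c+\lambda^2)}=\sqrt{qM-q^2},\qquad h_\infty=(q\mu-\sigma\Lambda)^+,\qquad C=\frac{\sigma cM}{2\Lambda}.$$
Constants hidden in $O(\cdot)$ depend only on $c,\lambda,\mu,\sigma$. Our main result is the following.

**THEOREM 2.** *(i) For every $T$ and $w$, we have $h^*\le h(w)\le h_\infty$. The best guarantee among policies that ignore past demand is exactly $h^*$.*

*Suppose further that $h_\infty>0$, or equivalently that $\gamma c<1-\lambda^2(\gamma-1)$.*

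*(ii) For equal periods,*
$$h(1/T,\dots,1/T)=h_\infty-\frac{C\ln T}{4T}+O(1/T).$$

*(iii) Over all schedules with $T$ periods, fixed before the season,*
$$\sup_w h(w)=h_\infty-\frac CT+O(T^{-4/3}).$$
*The dates $s_t=(t/T)^2$ attain this value up to the error term.*

For a given schedule, an optimal policy can be found by a one-dimensional search, provided that $\sigma/\mu$ is not too large. Start with $K_0>0$ and $m_0=1$. For $t=1,\dots,T$, let $\beta_t\in(0,1/c)$ and $v_t$ solve
$$K_{t-1}\,\beta_t\big(2+(q-c)\beta_t\big)\,v_t=w_t\sigma,\qquad v_t=\sqrt{\frac{q\,m_{t-1}}{1-c\beta_t}-q^2},\tag{2}$$
and set
$$\kappa_t=\frac{\sigma}{v_t},\qquad K_t=(1+q\beta_t)^2K_{t-1},\qquad m_t=m_{t-1}\Big(\frac q{1-c\beta_t}+\frac c{1+q\beta_t}\Big).\tag{3}$$

**THEOREM 3.** *Equation (2) has a unique solution at each step, and some $K_0>0$ gives $m_T=M$. For such a $K_0$, put $u_t=\mu+q\kappa_t$ and $\bar v=\sum_tw_tv_t$. The policy*
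$$x_t=\Big(u_t-\frac{\beta_t}{w_t}\Big(K_0+\sum_{j<t}w_j(qu_j-\pi_j)\Big)\Big)^+\tag{4}$$
*guarantees $R(\Pi)\ge q\mu-\sigma\bar v$ under every admissible law. Here $\bar v=v^*$ if $T=1$, and $\bar v<v^*$ if $T\ge2$. If*
$$\frac{\mu}{\sigma}\ge\frac1{v_t}\Big(\prod_{j\le t}\frac1{1-c\beta_j}-q\Big)\qquad\text{for }t=1,\dots,T,\tag{5}$$
*then this policy is optimal and $h(w)=q\mu-\sigma\bar v$.*

Scaling $K_0$ with $\sigma$ shows that $\beta_t$ and $v_t$ can be chosen independently of $\mu$ and $\sigma$. Hence (5) is a bound on the coefficient of variation. For $T=1$ it is the cut-off of Theorem 1. Theorem 3 also shows that a single revision strictly improves on $h^*$ whenever $h^*>0$.

The limit remains explicit when something is known about the dependence between periods. Let $\rho^*=q\lambda^2/(c+\lambda^2)$.

**THEOREM 4.** *Take equal periods, and restrict (1) to admissible laws whose pairwise correlations are at most $\rho\in[0,1]$. As $T\to\infty$, the optimal value tends to $(q\mu-\sigma\Lambda_\rho)^+$, where*
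$$\Lambda_\rho=\begin{cases}q\lambda\sqrt\rho+\sqrt{qc(1+\lambda^2)(1-\rho)},&\text{if }\rho\le\rho^*,\\ \Lambda,&\text{if }\rho\ge\rho^*.\end{cases}$$

We do not treat risk-seeking newsvendors. We also do not determine the exact finite-$T$ value in general when (5) fails. Theorems 2 and 4 do not require (5).

### 1.3. Related work

The closest work concerns single-period risk-averse versions of Scarf's model. Besides Theorem 1, there is a formula of Natarajan et al. for conditional value-at-risk (CVaR), recalled in Example 4.1 of Li, Mao and Valimoradi (2025). The latter authors solve the problem for coherent distortion functionals, and show that it separates across products ordered simultaneously. The expression $h_\infty$ already occurs in this literature, as the single-period CVaR value at level $\lambda^2/(1+\lambda^2)$. What is new here, to our knowledge, is that revisions raise the mean-standard deviation guarantee to that expression, together with the sharp rates and the finite-horizon solution.

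Multi-period and multi-product models form a second group. Xin and Goldberg (2021) study expected cost with moment constraints and independent demands. Bandi et al. (2019) use affine policies against uncertainty sets. For known distributions, Chen et al. (2007) obtain wealth-dependent inventory policies, and Li and Ng (2000) obtain wealth-affine policies for mean-variance portfolios. Choi et al. (2011) show that risk aversion loses its effect over many independent products. Levina et al. (2010) study regret against fixed orders, and Besbes and Rieger (2026) study risk-averse ordering from samples.

Our proofs use three existing ideas. The first is the dual representation of the standard deviation (Rockafellar et al. (2006)). The second is to derive moment bounds from inequalities that hold along every path (Acciaio et al. (2013), Foster et al. (2018)). The third comes from minimax online prediction, where quadratic potentials and perturbations of size $1/t$ lead to logarithmic terms (Takimoto and Warmuth (2000)).

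Section 2 outlines the argument, and Section 3 discusses its consequences. The Appendices contain the full proofs.

## 2. Proof of Theorems 2–4: high-level

*Step 1.* We first bound what any policy can achieve. The criterion $R(\Pi)$ is at most a reweighted expected profit. We choose weights under which demand is low with conditional probability $q$ in every period. The order then drops out of the bound.

**LEMMA 1.** *Let $(Z_t)_{t=0}^T$ be a bounded nonnegative martingale for a filtration $(\mathcal F_t)$, with $\mathbb EZ_0=1$ and $\mathbb EZ_T^2\le M$. Let $I_t\in\{0,1\}$ be adapted, with*
$$\mathbb E[Z_tI_t\mid\mathcal F_{t-1}]=qZ_{t-1}.\tag{6}$$
*If the demands are bounded, nonnegative and adapted, then every policy satisfies*
$$R(\Pi)\le\sum_tw_t\,\mathbb E[Z_tI_tS_t].$$
*In particular, let $v_t=\mathrm{sd}(Z_tI_t)>0$ and*
$$S_t=\mu-\sigma(Z_tI_t-q)/v_t.\tag{7}$$
*If these demands are nonnegative, then their law is admissible and $h(w)\le q\mu-\sigma\sum_tw_tv_t$.*

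*Step 2.* Next we construct policies with a provable guarantee. Fix $a\in[0,q]$, $K_0>0$, $\kappa_t>0$ and $\beta_t\in\mathbb R$. Put $u_t=\mu+(q-a)\kappa_t$, $W_0=K_0$, and
$$x_t=\Big(u_t-\frac{\beta_tW_{t-1}}{w_t}\Big)^+,\qquad W_t=W_{t-1}+w_t\big((q-a)u_t+aS_t-\pi_t\big).\tag{8}$$
Only Theorem 4 needs $a>0$. For $a=0$, the policy has the form (4). Define the deterministic numbers
$$K_t=\max\big\{(1+q\beta_t)^2K_{t-1}+a^2w_t\kappa_t,\ \ (1-c\beta_t)^2K_{t-1}+(1-a)^2w_t\kappa_t\big\},\tag{9}$$
and write $\bar S=\sum_tw_tS_t$.

**LEMMA 2.** *Under every admissible law, policy (8) satisfies*
$$R(\Pi)\ge q\mu-a\lambda\,\mathrm{sd}(\bar S)-\frac12\Big(MK_T-K_0+\sum_tw_t\Big(\frac{\sigma^2}{\kappa_t}-(q-a)^2\kappa_t\Big)\Big).$$

*Step 3.* It remains to match the two bounds. The recursion (2)–(3) makes them equal, which gives Theorem 3. A martingale that is constant in time gives the limits in Theorems 2 and 4. For the sharp rates we perturb this martingale, and we suspend the perturbation near a barrier so that demand stays nonnegative.

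## 3. Numerical examples and managerial insights

### 3.1. The gain from revisions

The table uses $\mu=100$ and $\sigma=10$, as in Du et al. (2012). The values $h^*$ and $h_\infty$ are for $\lambda=1$. The last two columns give the level of risk aversion at which each guarantee falls to zero.

| $c$ | $f^s$ | $h^*$ | $h_\infty$ | cut-off $\lambda$ for $h^*$ | cut-off $\lambda$ for $h_\infty$ |
|---|---|---|---|---|---|
| 2/3 | 28.62 | 21.46 | 25.88 | 3.27 | 5.72 |
| 1/2 | 45.00 | 37.93 | 41.34 | 4.95 | 7.04 |
| 1/3 | 61.95 | 54.79 | 57.24 | 6.63 | 8.14 |

1. **Mild risk aversion becomes a second-order cost.** As $\lambda\to0$, we have $v^*=\sqrt{qc}+\lambda/2+O(\lambda^2)$, whereas $\Lambda=\sqrt{qc}+O(\lambda^2)$.

2. **More products are worth stocking.** The term $\lambda\sqrt{\gamma-1}$ in the cut-off is replaced by its square. If $\lambda^2(\gamma-1)<1-\gamma c<\lambda\sqrt{\gamma-1}$, Theorem 1 orders nothing, but enough revisions yield a positive guarantee.

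3. **One revision can help appreciably.** Take $c=1/2$, $\lambda=1$ and two equal periods. Solving (2)–(3) gives $\beta_1\approx1.357$ and $\beta_2\approx0.544$, and (5) holds. The optimal orders are $x_1=100$ and $x_2\approx102.0-0.544\,(100-S_1)^+$. The guarantee rises from $37.93$ to about $39.24$.

4. **Sales records suffice.** Policy (4) and the policies behind Theorem 2 use only past profits. The bounds that they match allow the newsvendor to observe lost sales as well.

### 3.2. Impact of timing and correlation

Revisions should be concentrated early in the season. When $h_\infty>0$, equal spacing leaves a gap asymptotically $\frac14\ln T$ times that of the dates $(t/T)^2$.

In the limit, a correlation bound $\rho\ge\rho^*$ has no value. Even for $\rho=0$, the limiting loss term is $\sqrt{1+\lambda^2}$ times Scarf's. Under independence, by contrast, repeating Scarf's order over equal periods gives $\mathrm{sd}(\Pi)\le\sigma/\sqrt T$, so risk aversion costs nothing in the limit.

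### 3.3. Other risk criteria

The criterion $R$ is not monotone, but this is not the source of the gain. All our upper bounds pass through $\mathbb E[Z\Pi]$ with $Z\ge0$. Theorems 2–4 therefore hold unchanged for the monotone criterion $\sup_{\Pi'\le\Pi}R(\Pi')$.

The limit also applies to coherent distortion criteria. For demand that is not too variable, it depends on the distortion through a single number.

**COROLLARY 1.** *Let $\varphi\ge0$ be nonincreasing on $(0,1)$, with $\int\varphi=1$, $\int\varphi^2=1+\lambda^2$ and $\sigma(\sup\varphi-q)\le\mu\Lambda$. Replace $R$ in (1) by $R_\varphi(\Pi)=\int_0^1\varphi(u)F_\Pi^{-1}(u)\,du$, where $F_\Pi^{-1}$ is the quantile function. For equal periods, the optimal value tends to $h_\infty$.*

## Appendices

Appendix A proves the two lemmas of Section 2, and Appendix B proves Theorem 3. Appendix C proves Theorems 2 and 4 and Corollary 1.

### Appendix A: Proofs of Lemmas 1 and 2

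*Proof of Lemma 1.* Adjoin the policy's seed to $\mathcal F_0$. This preserves the hypotheses and makes $x_t$ measurable with respect to $\mathcal F_{t-1}$. We may assume that $\Pi$ is square integrable. Then so is each $x_t$, since $0\le cw_tx_t\le\bar S-\Pi$.

As $\mathbb EZ_T=1$ and $\mathrm{sd}(Z_T)\le\lambda$,
$$\mathbb E[Z_T\Pi]=\mathbb E\Pi+\mathrm{Cov}(Z_T,\Pi)\ge R(\Pi).\tag{10}$$
The inequality $\min(x_t,S_t)\le I_tS_t+(1-I_t)x_t$ gives $\pi_t\le I_tS_t+(q-I_t)x_t$. By the martingale property and (6),
$$\mathbb E[Z_T\pi_t]=\mathbb E[Z_t\pi_t]\le\mathbb E[Z_tI_tS_t]+\mathbb E[x_tZ_t(q-I_t)]=\mathbb E[Z_tI_tS_t].$$
This proves the first claim.

Since $\mathbb E[Z_tI_t]=q$, the demands (7) have mean $\mu$ and standard deviation $\sigma$. They also satisfy $\mathbb E[Z_tI_tS_t]=q\mu-\sigma v_t$, which proves the second claim. $\square$

*Proof of Lemma 2.* Let $\tilde x_t=u_t-\beta_tW_{t-1}/w_t$ and $Y_t=u_t-S_t$. The profit $\pi_t$ lies between $q\tilde x_t$ and $S_t-c\tilde x_t$. Indeed, if $\tilde x_t\ge0$, it is the smaller of these numbers. If $\tilde x_t<0$, it is zero, and $q\tilde x_t<0<S_t-c\tilde x_t$.

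Substituting in (8), we find that $W_t$ lies between
$$(1+q\beta_t)W_{t-1}-aw_tY_t\qquad\text{and}\qquad(1-c\beta_t)W_{t-1}+(1-a)w_tY_t.$$
For real $A$ and $B$, the Cauchy–Schwarz inequality gives
$$(AW_{t-1}+Bw_tY_t)^2\le(A^2K_{t-1}+B^2w_t\kappa_t)\Big(\frac{W_{t-1}^2}{K_{t-1}}+\frac{w_tY_t^2}{\kappa_t}\Big).$$
Apply this to both endpoints and use (9). Along every demand path,
$$\frac{W_t^2}{K_t}\le\frac{W_{t-1}^2}{K_{t-1}}+\frac{w_tY_t^2}{\kappa_t}.$$
Summing over $t$ and taking expectations yields
$$\frac{\mathbb EW_T^2}{K_T}\le K_0+\sum_tw_t\Big(\frac{\sigma^2}{\kappa_t}+(q-a)^2\kappa_t\Big).\tag{11}$$
Moreover,
$$\mathbb EW_T+\lambda\,\mathrm{sd}(W_T)\le\sqrt{M\,\mathbb EW_T^2}\le\frac12\Big(MK_T+\frac{\mathbb EW_T^2}{K_T}\Big).\tag{12}$$

By (8), $\Pi=(q-a)\sum_tw_tu_t+a\bar S+K_0-W_T$. The standard deviation is subadditive, so
$$R(\Pi)\ge q\mu+(q-a)^2\sum_tw_t\kappa_t+K_0-a\lambda\,\mathrm{sd}(\bar S)-\mathbb EW_T-\lambda\,\mathrm{sd}(W_T).$$
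Inserting (12) and (11) completes the proof. $\square$

### Appendix B: Proof of Theorem 3

*Existence.* The function
$$\beta\big(2+(q-c)\beta\big)=(1+q\beta)^2-(1-c\beta)^2\tag{13}$$
is strictly increasing on $[0,1/c]$. If $m_{t-1}\ge1$, the square root in (2) is at least $\sqrt{qc}$, and it increases to infinity as $\beta_t\uparrow1/c$. Hence (2) has a unique root, which depends continuously on $K_{t-1}$ and $m_{t-1}$. Since $q(1-c\beta_t)+c(1+q\beta_t)=1$, Jensen's inequality gives $m_t>m_{t-1}$. The recursion is therefore well defined, and $m_T$ is continuous in $K_0$.

As $K_0\to0$, we have $\beta_1\to1/c$, so $m_T\ge m_1\to\infty$. As $K_0\to\infty$, the bound $K_{t-1}\ge K_0$ forces every $\beta_t$ to zero, so $m_T\to1$. Some $K_0$ thus gives $m_T=M$.

*The guarantee.* By (2) and (13),
$$K_t=(1+q\beta_t)^2K_{t-1}=(1-c\beta_t)^2K_{t-1}+w_t\kappa_t,$$
so (3) agrees with (9) for $a=0$. Using both expressions for $K_t$, we obtain
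$$\begin{aligned}m_tK_t&=m_{t-1}\Big(q(1-c\beta_t)K_{t-1}+\frac{qw_t\kappa_t}{1-c\beta_t}+c(1+q\beta_t)K_{t-1}\Big)\\&=m_{t-1}K_{t-1}+w_t\kappa_t(v_t^2+q^2).\end{aligned}$$
Hence $MK_T-K_0=\sum_tw_t\kappa_t(v_t^2+q^2)$. Lemma 2 now gives
$$R(\Pi)\ge q\mu-\frac12\sum_tw_t\Big(\kappa_tv_t^2+\frac{\sigma^2}{\kappa_t}\Big)=q\mu-\sigma\bar v.$$

*Optimality.* Take independent variables $I_t$ with
$$P(I_t=1)=q(1-c\beta_t),\qquad P(I_t=0)=c(1+q\beta_t).$$
Set $Z_0=1$ and
$$Z_t=Z_{t-1}\Big(\frac{I_t}{1-c\beta_t}+\frac{1-I_t}{1+q\beta_t}\Big).$$
This is a martingale satisfying (6), with $\mathbb EZ_t^2=m_t$ and $\mathrm{sd}(Z_tI_t)=v_t$. The largest value of $Z_tI_t$ is $\prod_{j\le t}(1-c\beta_j)^{-1}$. Condition (5) therefore says precisely that the demands (7) are nonnegative. Under that condition, Lemma 1 gives $h(w)\le q\mu-\sigma\bar v$.

*Comparison with $v^*$.* For the same martingale, whether or not (5) holds,
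$$v_t^2=\mathrm{Cov}(Z_t,Z_tI_t)+qc\le\sqrt{m_t-1}\;v_t+qc.\tag{14}$$
The number $v^*$ is the positive root of $v^2=\lambda v+qc$. Thus $v_t\le v^*$, and the inequality is strict for $t<T$, because then $m_t<M$. If $T=1$, both $Z_1$ and $Z_1I_1$ are increasing affine functions of $I_1$. Equality then holds in (14), and $v_1=v^*$. $\square$

### Appendix C: Proofs of Theorems 2 and 4

#### Appendix C1: Three lemmas

For $a\in[0,q]$, define
$$D=\sqrt{\lambda^2(q-a)^2+qcM},\qquad\rho(a)=\frac{\lambda^2(q-a)^2}{D^2},\qquad L(a)=\frac{q\big((q-a)\lambda^2+cM\big)}{D}.$$
As $a$ increases from $0$ to $q$, $\rho(a)$ decreases continuously from $\rho^*$ to $0$. Since $\sqrt{\rho(a)}=\lambda(q-a)/D$ and $\sqrt{1-\rho(a)}=\sqrt{qcM}/D$, we have
$$L(a)=\Lambda_{\rho(a)}=D+a\lambda\sqrt{\rho(a)}.\tag{15}$$
At $a=0$, both $D$ and $L(0)$ equal $\Lambda$.

The first lemma gives the example that determines the limit.

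**LEMMA 3.** *There is an admissible law, with pairwise correlations at most $\rho(a)$, under which every policy has $R(\Pi)\le(q\mu-\sigma L(a))^+$.*

*Proof of Lemma 3.* We distinguish three cases.

CASE 1. $q\mu\ge\sigma L(a)$. Let $Z$ equal $M$ with probability $1/M$, and $0$ otherwise. Let the $I_t$ be Bernoulli($q$), independent of each other and of $Z$. Set $Z_t=Z$ for all $t\ge0$, and
$$S_t=\mu-\frac\sigma D\big((q-a)(Z-1)+Z(I_t-q)\big).$$
These demands have mean $\mu$, variance $\sigma^2$ and pairwise correlation $\rho(a)$. Their least value occurs at $Z=M$, $I_t=1$, and equals $\mu-\sigma L(a)/q\ge0$. Also $\mathbb E[ZI_tS_t]=q\mu-\sigma L(a)$. Lemma 1 gives the claim.

CASE 2. $\sigma\sqrt{qc}<q\mu<\sigma L(a)$. For fixed $a$, the quantity $L(a)$ is continuous in $\lambda$ and equals $\sqrt{qc}$ at $\lambda=0$. So $q\mu=\sigma L(a)$ holds at some $\lambda'\in(0,\lambda)$. Use the construction of Case 1 with $\lambda'$. Neither $\mathbb EZ^2$ nor the correlations increase, and Lemma 1 gives $R(\Pi)\le0$.

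CASE 3. $q\mu\le\sigma\sqrt{qc}$, that is, $\gamma c\ge1$. Take independent demands equal to $\gamma\mu$ with probability $1/\gamma$, and $0$ otherwise. The conditional expected profit of an order $x_t$ is at most $x_t/\gamma-cx_t\le0$. Hence $R(\Pi)\le0$. $\square$

The second lemma gives policies that approach the limit. Put $g=(q-a)^2+qc$, and note that $g=q$ when $a=0$.

**LEMMA 4.** *Let $\theta>0$ be such that $\zeta_t:=w_t/(\theta+gs_{t-1})\le1$ for all $t$, and let $\Gamma=\sum_tw_t\zeta_t(1+\zeta_t)^2$. Some policy of the form (8) satisfies, under every admissible law,*
$$R(\Pi)\ge q\mu-\sigma D-a\lambda\,\mathrm{sd}(\bar S)-\frac\sigma{2D}\Big(\lambda^2\theta+\frac{qcM}4\Gamma\Big).$$

*Proof of Lemma 4.* Take $\kappa_t=\kappa=\sigma/D$ and $K_0=\kappa\theta$. Assume inductively that $K_{t-1}\ge\kappa(\theta+gs_{t-1})$. Then $z_t:=w_t\kappa/K_{t-1}\le\zeta_t\le1$. Put
$$y_t=(1-2a)z_t,\qquad\beta_t=\frac{y_t}{1+\sqrt{1+(q-c)y_t}}.$$
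This number solves $2\beta_t+(q-c)\beta_t^2=y_t$. Since $|\beta_t|\le|y_t|\le z_t$, the equation gives $|\beta_t|\le z_t(1+z_t)/2$.

By (13), the two entries in (9) are equal. Average them with weights $c$ and $q$, and use $ca^2+q(1-a)^2=g$. This gives
$$K_t=K_{t-1}+gw_t\kappa+qc\beta_t^2K_{t-1},$$
which continues the induction. Since $\beta_t^2K_{t-1}\le\kappa w_t\zeta_t(1+\zeta_t)^2/4$, it also gives
$$K_T\le\kappa\big(\theta+g+qc\Gamma/4\big).$$
Now apply Lemma 2, using $Mg-(q-a)^2=D^2$. $\square$

The third lemma perturbs the example of Lemma 3. Assume $q\mu>\sigma\Lambda$. Fix $\eta>0$, with $\eta\le\min(1,\lambda^2)$, so small that
$$\sigma\big(M(1+\eta)-q\big)\le\mu\sqrt{\frac{qM}{1+\eta}-q^2}.\tag{16}$$
This is possible because at $\eta=0$ the left side is $\sigma\Lambda^2/q$ and the right side is $\mu\Lambda$.

Choose numbers $\varepsilon_t\in[0,q/2]$ and barriers $1\le b_1\le\dots\le b_T\le1+\eta$. Starting from $N_0=1$, call period $t$ *active* if $N_{t-1}\le b_t(1-\varepsilon_t/q)$. Put $p_t=q-\varepsilon_t$ in an active period, and $p_t=q$ otherwise. Given the past, draw $I_t$ as Bernoulli($p_t$), and set
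$$N_t=N_{t-1}\Big(\frac{qI_t}{p_t}+\frac{c(1-I_t)}{1-p_t}\Big).$$
Let $\alpha_t$ be the probability that period $t$ is inactive, and define
$$\chi_t=\frac{\varepsilon_t^2}{(q-\varepsilon_t)(c+\varepsilon_t)},\qquad r_t=\sum_{j=t}^T\chi_j,\qquad d_t=\varepsilon_t-qr_t-\varepsilon_t(r_t+4\alpha_t).$$

**LEMMA 5.** *The process $(N_t)$ is a martingale with $0<N_t\le b_t$, and $\mathbb E(N_t-N_j)^2\le2r_{j+1}$ for $j<t$. Moreover,*
$$h(w)\le h_\infty-\frac Cc\sum_tw_td_t+\frac{\sigma M^2}{2\Lambda^3}\sum_tw_td_t^2.\tag{17}$$

*Proof of Lemma 5.* The martingale property follows from $q+c=1$. The process can increase only in an active period with $I_t=1$, and then $N_t=N_{t-1}/(1-\varepsilon_t/q)\le b_t$. Hence $N_t\le b_t$ always, and $1\le\mathbb EN_t^2\le1+\eta\le2$.

Conditionally on the past, $N_t^2$ has mean $(1+\chi_t)N_{t-1}^2$ in an active period and $N_{t-1}^2$ otherwise. Therefore
$$0\le\mathbb EN_t^2-\mathbb EN_{t-1}^2\le\chi_t\,\mathbb EN_{t-1}^2.\tag{18}$$
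Summing (18) proves the bound on the increments.

Put $m_0=M/\mathbb EN_T^2$, so that $1\le M/(1+\eta)\le m_0\le M$. Independently of the $I_t$, let $Z_0$ equal $m_0$ with probability $1/m_0$, and $0$ otherwise. Then $Z_t=Z_0N_t$ is a martingale with mean one that satisfies (6). Its second moments $m_t=m_0\mathbb EN_t^2$ are nondecreasing, with $m_T=M$.

Let $v_t=\mathrm{sd}(Z_tI_t)$. Then
$$v_t^2+q^2=\mathbb E\big[Z_{t-1}^2\,q^2/p_t\big]\ge qm_0\ge\frac{qM}{1+\eta}.\tag{19}$$
Since $Z_t\le M(1+\eta)$, inequalities (16) and (19) show that the demands (7) are nonnegative. So Lemma 1 applies, and it remains to bound $v_t$ more precisely.

By (18), $m_{t-1}\ge M(1-r_t)$. In an active period, $q^2/p_t\ge q+\varepsilon_t$. The event that period $t$ is inactive contributes at most $m_0(1+\eta)^2\alpha_t\le4M\alpha_t$ to $\mathbb EZ_{t-1}^2$. The identity in (19) therefore gives
$$v_t^2\ge(q+\varepsilon_t)M(1-r_t)-4M\varepsilon_t\alpha_t-q^2=\Lambda^2+Md_t.$$
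For every real $z$, we have $\sqrt{(1+z)^+}\ge1+z/2-z^2/2$. Hence
$$v_t\ge\Lambda+\frac{Md_t}{2\Lambda}-\frac{M^2d_t^2}{2\Lambda^3}.$$
Lemma 1 now yields (17), because $\sigma M/(2\Lambda)=C/c$. $\square$

#### Appendix C2: Proof of Theorem 2

*Proof of (i).* Lemma 3 with $a=0$ gives $h(w)\le h_\infty$. Subadditivity of the standard deviation gives $R(\Pi)\ge\sum_tw_tR(\pi_t)$. By Theorem 1, the constant order $x^*$ therefore guarantees $h^*$.

Now consider any policy that ignores past demand, and suppose first that $q\mu\ge\sigma v^*$. Take the variables $Z=Z_1$ and $S=S_1$ of the one-period example in Appendix B. The least value of $S$ is $\mu-\sigma v^*/q\ge0$. Let every period have this same demand $S$.

Each $x_t$ is independent of the example, so the proof of Lemma 1 for one period gives $\mathbb E[Z\pi_t]\le q\mu-\sigma v^*$ for each $t$. By (10), $R(\Pi)\le h^*$.

If $q\mu<\sigma v^*$, the same argument gives $R(\Pi)\le0$ after one change. When $\gamma c<1$, lower $\lambda$ in the example until $q\mu=\sigma v^*$. When $\gamma c\ge1$, take $Z=1$ and give $S$ the law used in Case 3 of Lemma 3.

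For the remaining parts, assume $q\mu>\sigma\Lambda$. Lemma 4 with $a=0$ reads
$$h(w)\ge h_\infty-\frac{\sigma\lambda^2\theta}{2\Lambda}-\frac{Cq}4\Gamma.\tag{20}$$
To evaluate (17), we use
$$\sum_tw_tr_t=\sum_ts_t\chi_t,\qquad q\chi_t=\frac{\varepsilon_t^2}c\big(1+O(\varepsilon_t)\big).\tag{21}$$

*Proof of (ii).* In (20), take $\theta=1/T$. Then $\zeta_t=1/(1+q(t-1))\le1$ and $\Gamma=\ln T/(qT)+O(1/T)$. Thus
$$h(w)\ge h_\infty-\frac{C\ln T}{4T}-O(1/T).$$

For the reverse inequality, apply Lemma 5 with
$$\varepsilon_t=\begin{cases}c/(2t),&t\ge c/q,\\0,&t<c/q,\end{cases}\qquad b_t=1+\eta\,(1-t^{-1/4}).$$
Then $r_t=O(1/t)$. Let $t\ge3$ and $j=\lfloor t/2\rfloor$. If period $t$ is inactive, then $N_{t-1}>b_t-2\varepsilon_t/q$, while $N_j\le b_j$. Therefore
$$N_{t-1}-N_j>\eta\,(2^{1/4}-1)\,t^{-1/4}-\frac c{qt}.$$
The left side has second moment $O(1/t)$. Chebyshev's inequality gives $\alpha_t=O(t^{-1/2})$ for $t$ beyond a constant. The same estimate holds for smaller $t$, since $\alpha_t\le1$.

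It follows that $\sum_t\varepsilon_t(r_t+4\alpha_t)=O(1)$ and $\sum_td_t^2=O(1)$. By (21),
$$\sum_td_t=\sum_t(\varepsilon_t-qt\chi_t)+O(1)=\sum_t\Big(\frac c{2t}-\frac c{4t}\Big)+O(1)=\frac c4\ln T+O(1).$$
Substitution in (17) gives $h(w)\le h_\infty-C\ln T/(4T)+O(1/T)$.

*Proof of (iii).* For $s_t=(t/T)^2$, take $\theta=(1+1/q)/T^2$ in (20). Then
$$\zeta_t=\frac{2t-1}{1+1/q+q(t-1)^2}\le1,$$
because $2(t-1)\le1/q+q(t-1)^2$. Also
$$w_t\zeta_t(1+\zeta_t)^2=\frac{4/q+O(1/t)}{T^2}.$$
Hence $\Gamma=4/(qT)+O(T^{-2}\ln T)$, and $h(w)\ge h_\infty-C/T-O(T^{-2}\ln T)$.

Now let $w$ be any schedule, with $T$ large. All estimates below are uniform in $w$. Put $\delta=T^{-2/3}$, and apply Lemma 5 with
$$\varepsilon_t=\frac c{T\sqrt{s_{t-1}+\delta}}\le c\,T^{-2/3},\qquad b_t=1+\eta.$$
Then $r_t\le r_1=O(T^{-1/3})$. An inactive period has $N_{t-1}-1>\eta/2$, so Chebyshev's inequality gives $\alpha_t=O(T^{-1/3})$.

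Comparison with an integral gives
$$\sum_tw_t\varepsilon_t\ge\frac cT\int_0^1\frac{ds}{\sqrt{s+\delta}}\ge\frac{2c}T\big(1-T^{-1/3}\big).$$
On the other hand,
$$\sum_ts_t\varepsilon_t^2=\sum_ts_{t-1}\varepsilon_t^2+\sum_tw_t\varepsilon_t^2\le\frac{c^2}T+c^2T^{-4/3}.$$
By (21), this implies $q\sum_tw_tr_t\le c/T+O(T^{-4/3})$. Consequently,
$$\sum_tw_td_t\ge\big(1-O(T^{-1/3})\big)\sum_tw_t\varepsilon_t-q\sum_tw_tr_t\ge\frac cT-O(T^{-4/3}),$$
and
$$\sum_tw_td_t^2=O\Big(\max_t\varepsilon_t^2+r_1\sum_tw_tr_t\Big)=O(T^{-4/3}).$$
By (17), $h(w)\le h_\infty-C/T+O(T^{-4/3})$ for every schedule. $\square$

#### Appendix C3: Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Choose $a\in[0,q]$ with $\rho(a)=\min(\rho,\rho^*)$. By Lemma 3 and (15), the value is at most $(q\mu-\sigma\Lambda_\rho)^+$ for every $T$.

Apply Lemma 4 with $\theta=1/T$. Since $g\ge qc>0$, we have $\Gamma\to0$. The correlation bound gives $\mathrm{sd}(\bar S)\le\sigma\sqrt{\rho+1/T}$. The lower limit of the value is thus at least $q\mu-\sigma(D+a\lambda\sqrt\rho)$.

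This expression equals $q\mu-\sigma\Lambda_\rho$. For $\rho\le\rho^*$ that is (15), and for $\rho>\rho^*$ we have $a=0$ and $D=\Lambda$. Ordering nothing guarantees zero, which completes the proof. $\square$

*Proof of Corollary 1.* The Cauchy–Schwarz inequality gives $R_\varphi\ge R$. By Theorem 2, the lower limit of the value is at least $h_\infty$.

Conversely, let $Z_t=Z=\varphi(U)$ with $U$ uniform on $(0,1)$. Let the $I_t$ be Bernoulli($q$), independent of each other and of $U$. Then $v_t=\Lambda$, and the demands (7) are nonnegative by hypothesis. The rearrangement inequality gives $R_\varphi(\Pi)\le\mathbb E[Z\Pi]$. The proof of Lemma 1 bounds the right side by $q\mu-\sigma\Lambda\le h_\infty$. $\square$
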